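\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\EF}{\mathit{EF}}
\newcommand{\EC}{\mathcal{EC}}
\newcommand{\AC}{\mathcal{AC}}
\newcommand{\KB}{\mathit{KB}}
\newcommand{\Bel}{\mathit{Bel}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\dsc}{\mathit{dsc}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\fneg}{{\sim}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tempevo}{\textup{\textsc{TempEvo}}}
\newcommand{\PSPACE}{\textup{PSPACE}}
\newcommand{\EXPSPACE}{\textup{EXPSPACE}}
\newcommand{\TWOEXPSPACE}{\textup{2-EXPSPACE}}

\begin{document}

\title{A Short Proof of the Space Bounds for\\ Evolving Knowledge Bases,\\
with a Corrected Locality Condition}
\author{Claude}
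\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Eiter, Fink, Sabbatini, and Tompits studied branching-time properties of
logic programs that change under an update policy. For three classes of
regular propositional evolution frames, their main theorem states that
checking such a property is complete for \TWOEXPSPACE, \EXPSPACE, and
\PSPACE, respectively. We give a short, self-contained proof, built from one
evaluation lemma, two codings of knowledge states, and a single reduction.
The \EXPSPACE\ and \PSPACE\ results, on contracting frames with bounded
history, are obtained under the original hypotheses, with updates computed
from compiled programs as in the original proof. The \TWOEXPSPACE\ upper
bound is false as printed in the 2002 version: we show that a local belief
operator and an incremental compilation leave the problem undecidable. We
prove this bound when locality is required of knowledge states, which is the
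property that the original argument uses. All three lower bounds are proved
under the printed hypotheses.
\end{abstract}

\noindent{\bf Keywords:} logic program updates, evolution frames, temporal
reasoning, space complexity

\section{Introduction}

A knowledge base that is maintained by an update policy has many possible
futures, one for each sequence of events it may receive. Its designer may
want to know whether some fact is believed in all of them, or whether some
unwanted belief can ever arise. Eiter, Fink, Sabbatini, and
Tompits~\cite{efst02} formalized such questions by means of \emph{evolution
frames} and a temporal language in the style of CTL. Their central reasoning
task, \tempevo, asks whether a formula $\varphi$ holds at a knowledge state
$s$ of a frame $\EF$. Theorem~8 of~\cite{efst02} classifies this task for
three classes of \emph{regular} frames, i.e., propositional frames whose
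components obey polynomial bounds on space and size.

\medskip\noindent{\bf Main problems addressed.}
The original proof of that theorem is long. It rests on finite-index
theorems, on the strong equivalence of a program sequence with its canonical
form, on canonized frames and a count of their compilations, and on a
model-checking lemma proved by cutting and splicing paths (Theorems 1--3 and
5--7 and Lemma~3 of~\cite{efst02}). Each lower bound then has its own
construction. We look for a direct argument that treats the three classes
together, and we examine which hypotheses it needs.

\medskip\noindent{\bf Main results.}
All statements concern regular frames, with resources measured as set out in
Section~\ref{sec:resources}.

\smallskip\noindent{\bf (1)}
We reprove Parts 2 and 3 of the theorem in full. \tempevo\ is
\EXPSPACE-complete for contracting frames that consult only the current
beliefs and polynomially many recent events, and whose updates are computable
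in space polynomial in the compiled program. It is \PSPACE-complete if, in
addition, only polynomially many rules occur in compilations.

\smallskip\noindent{\bf (2)}
Part 1 cannot be proved as printed. It claims \TWOEXPSPACE-completeness for
$k$-local belief operators and incremental compilations, but we show that
\tempevo\ is undecidable for this class. We prove
\TWOEXPSPACE-completeness when $k$-locality, for polynomial $k$, is imposed on
the knowledge states reachable from $s$. This is the property on which the
original proof relies. The upper bound then needs no incrementality, and the
lower bound holds for frames that also meet the printed hypotheses.

\smallskip\noindent{\bf (3)}
The proof has two ingredients. For membership, we show that if knowledge
states have $m$-bit codes which can be updated and queried in space
$\poly(m)$, then formulas can be evaluated in space $\poly(m)$. The length of
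the codes already bounds the length of the paths to be examined, so Parts 2
and 3 need no theory of state equivalence at all. For hardness, one binary
counter, stored in the belief set, serves for all three classes.

\medskip
Section~\ref{sec:prel} collects the definitions. Section~\ref{sec:clock}
introduces a simple family of frames and uses it to show why Part~1 must be
amended. The theorem is stated and proved in Section~\ref{sec:complexity}.
Section~\ref{sec:conclusion} identifies the ideas taken from earlier work.

\section{Preliminaries}\label{sec:prel}

The notions in this section are those of~\cite{efst02}, restricted to the
propositional case.

\subsection{Evolution frames and formulas}

Let $\mathcal{A}$ be a finite set of atoms. A \emph{literal} is an atom $a$ or
its strong negation $\neg a$. A \emph{rule} is an expression
$L_0\leftarrow L_1,\ldots,L_i,\mathit{not}\,L_{i+1},\ldots,\mathit{not}\,L_j$
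built from literals. It is a \emph{constraint} if $L_0$ is missing, and we
write $L_0$ for the fact $L_0\leftarrow$. A \emph{program} is a finite set of
rules, and an \emph{update program} $\bP$ is a nonempty finite sequence of
programs. Concatenation is denoted by $+$.

An \emph{evolution frame}
$\EF=\langle\mathcal{A},\EC,\AC,\Pi,\rho,\Bel\rangle$ has a nonempty set $\EC$
of programs, called \emph{events}, and a set $\AC$ of \emph{actions}. A
\emph{knowledge state} $t=\langle\KB;E_1,\ldots,E_i\rangle$ consists of a
program $\KB$ and $|t|=i$ events. The \emph{update policy} $\Pi$ maps a state
and an event to a set of actions. The \emph{realization assignment} $\rho$
maps a state and a set of actions to an update program. The \emph{belief
operator} $\Bel$ maps an update program to a set of rules. The
\emph{compilation} of a state is given by
\[
\comp(\langle\KB\rangle)=\rho(\langle\KB\rangle,\emptyset),\qquad
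\comp(t+E)=\rho(t,\Pi(t,E)),
\]
and its \emph{belief set} is $\Bel(t)=\Bel(\comp(t))$. We put
$\dsc(s)=\{s+w\mid w\in\EC^*\}$.

Formulas are generated from rules $r$ by the grammar
\[
\varphi::=r\mid\fneg\varphi\mid\varphi\wedge\varphi\mid\E\X\varphi\mid
\A\X\varphi\mid\E(\varphi\U\varphi)\mid\A(\varphi\U\varphi).
\]
A state $t$ satisfies $r$ iff $r\in\Bel(t)$, and $\fneg,\wedge$ are Boolean
negation and conjunction. The quantifiers $\E$ (some) and $\A$ (all) range
over the infinite paths $t,\,t+E_1,\,t+E_1+E_2,\ldots$ from $t$. A path
satisfies $\X\psi$ iff its second state satisfies $\psi$. It satisfies
$\psi_1\U\psi_2$ iff one of its states satisfies $\psi_2$ and all earlier ones
satisfy $\psi_1$. We write $\top$ for a tautology. The problem \tempevo\ is to
decide, given $\EF$, $s$, and $\varphi$, whether $s$ satisfies $\varphi$, in
symbols $\EF,s\models\varphi$.

\subsection{Properties of frames}

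We write $t\equiv^k t'$ if $\Bel(t+w)=\Bel(t'+w)$ for all $w\in\EC^*$ of
length at most $k$, and $t\equiv t'$ if this holds for all $w\in\EC^*$.
Clearly, $t\equiv t'$ implies $t+w\equiv t'+w$.

\begin{itemize}
\item $\Bel$ is \emph{$k$-local} if, for all $\bP$ and $\bP'$, the equation
$\Bel(\bP+\bQ)=\Bel(\bP'+\bQ)$ holds for every finite sequence $\bQ$ of
programs as soon as it holds for those of length $0,\ldots,k$.

\item $\Bel$ is \emph{contracting} if $\Bel(\bP)$ is unchanged by dropping an
empty program from $\bP$, and by deleting a rule from one program of $\bP$
when it also belongs to a later one.

\item $\comp$ is \emph{incremental} if $\comp(\langle\KB\rangle)$ is always a
single program and $\comp(t+E)$ always extends $\comp(t)$ by one program.

\item $\EF$ is \emph{$c$-bounded} if $\Pi(t,E)$ and $\rho(t,A)$ depend on $t$
only through $\Bel(t)$ and the set of the last $\min(c,|t|)$ events of $t$. We
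call these events \emph{recent}.
\end{itemize}

\subsection{Resource bounds}\label{sec:resources}

A frame is presented by a list of its atoms and by machines for its other
components, together with $k$ or $c$ where relevant. States are written out
event by event, and $\|\cdot\|$ denotes representation size. A frame is
\emph{regular} if the following hold.

\begin{description}
\item[(R1)] The tests $E\in\EC$ and $r\in\Bel(\bP)$ and the functions $\Pi$
and $\rho$ need polynomial space, and $\rho$ has output of polynomial size.
\item[(R2)] Events, and rules occurring in compilations, have size polynomial
in $\|\EF\|$.
\item[(R3)] Belief sets are equal whenever they agree on all \emph{short}
rules, i.e., on the rules up to a certain size polynomial in $\|\EF\|$.
\end{description}

We make explicit three conventions on which the proof in~\cite{efst02} also
depends.

First, the polynomials are fixed for a class of instances, and inputs are
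promised to belong to the class. Upper bounds hold for every choice of the
polynomials, and lower bounds for all sufficiently large choices.

Second, the bounds on $\Pi$ and $\rho$ apply to their composition
$\rho(t,\Pi(t,E))$. This is automatic when $\Pi$ has output of polynomial
size, as it does in all frames we construct. By (R1), $\comp(t)$ can thus be
computed and stored, and $r\in\Bel(t)$ decided, in space polynomial in
$\|\EF\|+\|t\|+\|r\|$.

Third, for $c$-bounded frames the theorem assumes that $\Pi$ and $\rho$ are
\emph{computable in space polynomial in the size of the compilation}. This
means that they can be evaluated, within the bounds of (R1), when $t$ is
replaced in their input by its recent events and an update program $\bP$ with
$\Bel(\bP)=\Bel(t)$. Like the original proof, ours needs this only when $\bP$
is the canonical form of $\comp(t)$, recalled in
Section~\ref{sec:complexity}.

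\section{Clock Frames and Locality}\label{sec:clock}

All frames that we construct have a single event, and simply run through a
prescribed sequence of belief sets.

\begin{definition}
Let $R_0$ be a set of rules and let $B_0=\emptyset,B_1,B_2,\ldots$ be finite
subsets of $R_0$. A \emph{clock frame} for this sequence has
$\EC=\{\emptyset\}$, $\AC=R_0$, $\Pi(t,\emptyset)=B_{|t|+1}$, and
\[
\Bel(\bP)=R_0\cap(\text{the last nonempty program of }\bP),
\]
where $\Bel(\bP)=\emptyset$ if all programs of $\bP$ are empty. In the
\emph{flat} clock frame, $\rho(t,A)=(A)$. In the \emph{incremental} clock
frame, which requires $B_i\neq\emptyset$ for $i\geq1$, we have
$\rho(t,\emptyset)=(\emptyset)$ and $\rho(t,A)=(B_0,\ldots,B_{|t|},A)$ for
$A\neq\emptyset$.
\end{definition}

\begin{lemma}\label{lem:clock}
In both clock frames, $\Bel(t)=B_{|t|}$ for all $t$, and $\Bel$ is $0$-local
and contracting. In the incremental clock frame, $\comp$ is incremental.
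\end{lemma}

\begin{proof}
The compilation of $t$ is $(B_{|t|})$ in the flat frame and
$(B_0,\ldots,B_{|t|})$ in the incremental one. The set $\Bel(\bP+\bQ)$ equals
$\Bel(\bQ)$ if $\bQ$ has a nonempty member, and $\Bel(\bP)$ otherwise, which
gives $0$-locality. Neither of the two contraction steps affects the last
nonempty program. \qed
\end{proof}

The next result refutes the upper bound in Part~1 of
\cite[Theorem~8]{efst02}.

\begin{proposition}\label{prop:undec}
\tempevo\ is undecidable for regular frames with a $0$-local belief operator
and an incremental compilation.
\end{proposition}

\begin{proof}
Given a Turing machine $M$, let $\mathcal{A}=\{\acc\}$ and
$R_0=\{\acc,\neg\acc\}$. For $i\geq1$, put $B_i=\{\acc\}$ if $M$ halts on the
empty input within $i$ steps, and $B_i=\{\neg\acc\}$ otherwise. In the
incremental clock frame, $\Pi$ and $\rho$ simulate $M$ for at most $|t|+1$
steps at state $t$, so all components run in polynomial time. Conditions (R2)
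and (R3) are immediate. By Lemma~\ref{lem:clock}, the frame belongs to the
stated class, and $\langle\emptyset\rangle$ satisfies $\E(\top\U\acc)$ iff $M$
halts. \qed
\end{proof}

The gap lies in the proof of Theorem~3 of~\cite{efst02}, which treats states
related by $\equiv^k$ as related by $\equiv$. Locality of $\Bel$ does not
justify this. It compares two update programs when the same \emph{programs}
are appended to both, whereas the same \emph{events} may append different
programs to two compilations. We therefore take the property used in that
step, which also appears in Theorem~2 of~\cite{efst02}, as the hypothesis.

\begin{definition}
$\EF$ is \emph{$k$-local at $s$} if $t\equiv^k t'$ implies $t\equiv t'$ for
all $t,t'\in\dsc(s)$.
\end{definition}

\section{Complexity}\label{sec:complexity}

Consider an instance $\EF,s,\varphi$ of total size $n$, with $\EF$ regular.
For a given $m\geq n$, an \emph{$m$-bit coding} is a map
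$h:\dsc(s)\to\{0,1\}^m$ together with procedures which, with access to the
instance and in space $\poly(m)$,
\begin{enumerate}
\item[(a)] compute $h(s)$;
\item[(b)] compute $h(t+E)$ from $h(t)$ and an event $E$; and
\item[(c)] decide $r\in\Bel(t)$ from $h(t)$ and a rule $r$ of $\varphi$.
\end{enumerate}
Shorter codes are understood to be padded to length $m$.

\begin{lemma}\label{lem:eval}
Given an $m$-bit coding, $\EF,s\models\varphi$ can be decided in space
$\poly(m)$.
\end{lemma}

\begin{proof}
We form a graph on $V=\{0,1\}^m$. It has an arc $u\to v$ if (b) returns $v$ on
$u$ and some event, and its vertices are labeled according to (c). On strings
that are not codes, a procedure might exceed its space bound, loop, or return
a malformed answer. We detect this, using a step counter for loops, and
substitute a fixed answer. So every vertex has a successor. By (R1) and (R2)
the events can be enumerated in polynomial space, and hence arcs and labels can
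be tested in space $\poly(m)$.

The successors of $h(t)$ are exactly the codes $h(t+E)$. Thus the paths from
$h(t)$ are exactly the images of the paths from $t$. By induction, $t$ and
$h(t)$ satisfy the same subformulas of $\varphi$, so it suffices to evaluate
$\varphi$ at $h(s)$.

We do this recursively. Boolean connectives are immediate, and for $\E\X$ and
$\A\X$ we run through $V$. For a subformula with $\psi_1\U\psi_2$, define
\begin{align*}
u\Rightarrow_{\E}v &\quad\text{iff}\quad
  u=v,\text{ or }(u\to v\text{ and }u\models\psi_1);\\
u\Rightarrow_{\A}v &\quad\text{iff}\quad
  u\not\models\psi_2\text{ and }
  \bigl(u\to v,\text{ or }(u=v\text{ and }u\not\models\psi_1)\bigr).
\end{align*}
Then $u\models\E(\psi_1\U\psi_2)$ iff some $\Rightarrow_{\E}$-walk of exactly
$2^m$ steps leads from $u$ to a vertex satisfying $\psi_2$. Indeed, a shortest
witness has fewer than $|V|$ steps and can be padded with loops. Next, a path
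violates $\psi_1\U\psi_2$ iff it avoids $\psi_2$ either forever, or up to and
including a vertex where $\psi_1$ fails. Hence
$u\not\models\A(\psi_1\U\psi_2)$ iff an infinite $\Rightarrow_{\A}$-walk starts
at $u$. This holds iff a $\Rightarrow_{\A}$-walk of exactly $2^m$ steps starts
at $u$, since such a walk repeats a vertex.

Both conditions are tested by trying all end vertices and applying Savitch's
recursion~\cite{savitch}: there is a walk of $2^{i+1}$ steps from $u$ to $v$
iff, for some $z\in V$, there are walks of $2^i$ steps from $u$ to $z$ and from
$z$ to $v$. A single step requires only an arc test and the evaluation of
$\psi_1$ and $\psi_2$. Each nesting level of $\varphi$ therefore adds $O(m)$
stack entries of $O(m)$ bits. In total we use $O(\|\varphi\|\,m^2)$ bits, plus
the space for one arc or label test. \qed
\end{proof}

We now state the theorem. Parts 2 and 3 are those of
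\cite[Theorem~8]{efst02}, and Part~1 is amended as explained in
Section~\ref{sec:clock}.

\begin{theorem}\label{thm:main}
For regular evolution frames $\EF$, under the conventions of
Section~\ref{sec:resources}, deciding $\EF,s\models\varphi$ is
\begin{enumerate}
\item \TWOEXPSPACE-complete, if $\EF$ is $k$-local at $s$ with $k$ polynomial
in $\|\EF\|$; hardness persists if, in addition, $\Bel$ is $0$-local and
$\comp$ is incremental;

\item \EXPSPACE-complete, if $\Bel$ is contracting, $\EF$ is $c$-bounded with
$c$ polynomial in $\|\EF\|$, and $\Pi$ and $\rho$ are computable in space
polynomial in the size of the compilation;

\item \PSPACE-complete, if the hypotheses of Part 2 hold and the compilations
of the descendants of $s$ draw their rules from a set $R_0$ of size polynomial
in $\|\EF\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:eval}, the upper bounds follow from codings of doubly
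exponential, exponential, and polynomial length, respectively.

\medskip\noindent\emph{Membership, Part 1.}
By (R3), the $\equiv^k$-class of $t$ is determined by the answers to the
questions ``is $r\in\Bel(t+w)$?'', where $r$ is short and $w$ consists of at
most $k$ events. By (R2), each pair $(r,w)$ can be written with $q(n)$ bits,
for a polynomial $q$ with $q(n)\geq n$. So there are at most
$N=2^{2^{q(n)}}$ classes.

Let $h(t)$ be the first $w\in\EC^*$, by length and then lexicographically, such
that $s+w\equiv^k t$. On $\dsc(s)$ the relation $\equiv^k$ equals $\equiv$, and
is therefore preserved by appending events. If two distinct prefixes of $h(t)$
led from $s$ to the same class, deleting the events between them would give a
shorter choice of $w$. Hence $h(t)$ has fewer than $N$ events, and
$m=N\cdot\poly(n)$ bits suffice.

For (a), $h(s)$ is the empty sequence. For (b), $h(t+E)$ is the first $w$ with
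$s+w\equiv^k s+h(t)+E$. We find it by trying the sequences of length below $N$
in order, comparing the answers to the above questions one at a time. For (c),
we test $r\in\Bel(s+h(t))$. All states involved have size $N\cdot\poly(n)$, so
by (R1) these procedures need space $\poly(m)$.

\medskip\noindent\emph{Membership, Parts 2 and 3.}
The \emph{canonical form} $\bP^*$ of $\bP$ is obtained by keeping only the last
occurrence of each rule and then dropping the empty programs (one is kept if
nothing else remains). Since $\Bel$ is contracting,
$\Bel(\bP^*)=\Bel(\bP)$. Let
\[
h(t)=\bigl(\comp(t)^*,\ \text{the list of recent events of }t\bigr).
\]
No rule occurs twice in $\comp(t)^*$. By (R2), $m=2^{\poly(n)}$ bits therefore
suffice in Part~2. In Part~3, $m=\poly(n)$ bits suffice, by the bound on $R_0$
and, for $t=s$, by (R1).

Procedures (a) and (c) are provided by (R1). For (b), the hypothesis on $\Pi$
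and $\rho$ lets us compute $\comp(t+E)$ from $h(t)$ and $E$ in space
$\poly(m)$. We then take its canonical form and update the list of recent
events.

\medskip\noindent\emph{Hardness.}
Let $M$ be a deterministic machine deciding a language in \TWOEXPSPACE,
\EXPSPACE, or \PSPACE, according to the part considered. Given an input $x$,
choose $\ell\geq1$, polynomial in $|x|$, such that $M$ uses on $x$ at most
$2^{2^\ell}$, $2^\ell$, or $\ell$ cells, respectively. Take
$\mathcal{A}=\{a_1,\ldots,a_\ell,\acc\}$. In Parts 1 and 2, let $R$ consist of
the $2^\ell$ constraints
\[
\leftarrow L_1,\ldots,L_\ell\qquad\text{with }L_j\in\{a_j,\neg a_j\},
\]
and in Part 3 let $R=\emptyset$. Order $R$ lexicographically, and read its
subsets as binary numbers with $|R|$ digits. For
$B\subseteq R_0=R\cup\{\acc\}$, put
\[
\nxt(B)=
\begin{cases}
\text{the binary successor of }B\cap R & \text{if }R\not\subseteq B,\\
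R\cup\{\acc\} & \text{if }R\subseteq B\text{ and }M\text{ accepts }x,\\
R & \text{if }R\subseteq B\text{ and }M\text{ rejects }x.
\end{cases}
\]
Let $B_0=\emptyset$ and $B_{i+1}=\nxt(B_i)$. Let $\EF$ be the clock frame for
this sequence, incremental in Part~1 and flat in Parts 2 and~3. Its machines
contain $M$, $x$, and $\ell$ as constants, so it can be written down in
polynomial time. The counter reaches $R$ at $i=2^{|R|}-1$, and by
Lemma~\ref{lem:clock},
\[
\EF,\langle\emptyset\rangle\models\E(\top\U\acc)
\quad\text{iff}\quad M\text{ accepts }x.
\]

It remains to check the hypotheses. Lemma~\ref{lem:clock} gives $0$-locality of
$\Bel$, contraction, and, in Part~1, incrementality. Since
$\Bel(t+\emptyset)=\Pi(t,\emptyset)=\nxt(\Bel(t))$, both frames are $0$-local
at every state, and the flat frame is $0$-bounded. Conditions (R2) and (R3)
hold because compilations and belief sets contain only rules of $R_0$. In
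Part~3, $R_0=\{\acc\}$.

As for resources, the tests in (R1) take polynomial time. An application of
$\nxt$ adds at most one rule and, apart from running $M$, needs space
polynomial in $\|B\|+\ell$. When we compute $B_i$ by iteration, $M$ is run only
if $i\geq2^{|R|}$, and in all three parts it then needs at most $i+\ell$ cells.
So $B_i$ can be computed and stored in space polynomial in $i+\|\EF\|$, which
gives (R1) for $\Pi$ and $\rho$. Finally, in Parts 2 and 3, the policy is
computed from an update program $\bP$ as $\nxt(\Bel(\bP))$, and $\rho$ copies
the result. Here $M$ is run only if $\bP$ contains every rule of $R$, and it
then needs at most $\|\bP\|+\ell$ cells. So $\Pi$ and $\rho$ are computable in
space polynomial in the size of the compilation. \qed
\end{proof}

\begin{remark}
The upper bound in Part 1 does not depend on our particular amendment. It
holds whenever $\equiv$ has at most $N=2^{2^{\poly(n)}}$ classes on $\dsc(s)$,
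which is the bound that the original proof sets out to derive. Indeed,
$t\equiv^{j+1}t'$ iff $t\equiv^0t'$ and $t+E\equiv^jt'+E$ for all events $E$.
So on $\dsc(s)$ the chain ${\equiv^0}\supseteq{\equiv^1}\supseteq\cdots$ is
constant from its first repetition on. Every earlier step adds a class, whence
$\equiv^N$ equals $\equiv$. The coding of Part~1 now works with $\equiv^N$ in
place of $\equiv^k$, and the states involved still have size
$N\cdot\poly(n)$.
\end{remark}

\section{Related Work and Conclusion}\label{sec:conclusion}

The framework and the classification are due to Eiter \emph{et al.}, and we
know of no proof by other authors. Their work also appeared in a conference
version~\cite{efst01} and a journal version~\cite{efst05}. Our numbering and our
correction refer to the arXiv text~\cite{efst02}. We have not compared it with
the full text of~\cite{efst05}, whose hypotheses may differ.

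Several ideas above come from~\cite{efst02}. These are the count of states by
their behavior up to depth $k$, the representation of a state by its canonical
compilation and recent events, the use of Savitch's method at each level of the
formula, and the use of a long evolution as padding. What we add is the
reduction of all upper bounds to codings, which removes the filtration results
and canonized frames from the proof, together with the common construction for
the lower bounds and Proposition~\ref{prop:undec}. The common construction is
possible because the operator that returns the last nonempty program is both
local and contracting, and still lets the belief set run through doubly
exponentially many values.

Lemma~\ref{lem:eval} is a form of the known fact that CTL model checking needs
space only polynomial in the formula and polylogarithmic in the structure,
which Kupferman, Vardi, and Wolper~\cite{kvw} obtained with alternating tree
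automata. We proved it directly in order to keep the argument self-contained.
Representing a class of histories by a shortest word is the usual
Myhill--Nerode construction~\cite{nerode}, and the refinement argument in the
remark goes back to Moore~\cite{moore}.

\subsection{Further work}

We have dealt with Theorem~8 of~\cite{efst02} only. That paper also treats
frames whose components run in polynomial time, and its reduction for Part~3
takes place inside the policy language \textsf{EPI}. Those additional results
are not part of the theorem and are not reproved here. In view of
Proposition~\ref{prop:undec}, it would be useful to find syntactic conditions
on policies with unbounded history which guarantee locality at a state.

\end{document}
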